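# NONNEGATIVE GENERALIZED LIKELIHOOD RATIO WEIGHTS: CONDITIONAL SAMPLING FROM STORED PATHS AND THE PRICE OF POSITIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to condition $N$ stored simulation runs on a probability-zero event $G=\alpha$. The output $G\in\mathbb R^m$ has, almost surely, a full-rank Jacobian with respect to some continuous inputs, and the payoff is a function of the remaining randomness. Generalized likelihood ratio weights are unbiased but signed, while kernel weights are nonnegative but biased. Given a pathwise derivative bound, called a local scale, we construct a single-run weight that is both nonnegative and unbiased. It allows stationary points and needs no integrability conditions, although its variance can be infinite. Every program built from elementary functions and sign tests that halts without ties has a local scale. Over the class of uniformly nondegenerate models with $k+1$ bounded derivatives, stored runs yield exact conditional draws at finite expected cost if and only if $k\ge m$. If the pathwise bound is replaced by a moment bound of order $q\ge 2m$, the minimax error of nonnegative, payoff-independent weights has order $N^{-(q-m)/(2q-m)}$, whereas signed weights attain $N^{-1/2}$.

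## 1 INTRODUCTION

Simulation models of markets, queues and physical systems are often run before the questions they must answer are known. When an observation $G=\alpha$ arrives, one would like to turn the stored runs into scenarios consistent with it. If $G$ is continuous, no stored run satisfies the constraint. Kernel methods and approximate Bayesian computation keep the runs that come close. Their weights form a probability distribution, but they are biased, and the usual root mean square error is of order $N^{-2/(m+4)}$ for $G\in\mathbb R^m$ (Barber et al. 2015). Conditional Monte Carlo (L'Ecuyer et al. 2022) and constrained sampling (Graham and Storkey 2017) remove the bias by solving the constraint, which generally takes new evaluations of the model.

Integration by parts removes the bias without new evaluations. This idea underlies Malliavin weights (Fournié et al. 2001; Bouchard et al. 2004; Malliavin and Thalmaier 2006; Daveloose et al. 2019; Krishnamurthy and Snow 2026) and the generalized likelihood ratio (GLR) method (Peng et al. 2018; Ren and Fu 2025). Zhou et al. (2021) applied GLR to conditional expectations from stored paths. They observed that its conditions are hard to verify, and they left open the case of stationary points that move with the other inputs. These weights also take both signs. An estimated probability can be negative, the runs cannot be resampled, and the estimated likelihood cannot be used directly in pseudo-marginal algorithms (Andrieu and Roberts 2009). There is no generic repair: output values alone give no nonnegative unbiased density estimator (Rosenblatt 1956), and no general algorithm turns signed unbiased estimators into nonnegative ones (Jacob and Thiery 2015).

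We determine when the signs can be removed and what removing them costs. Throughout, the Jacobian has full rank almost surely, and the payoff does not depend on the differentiated inputs.

- Given a local scale, a variable-bandwidth kernel becomes exactly unbiased after multiplication by an explicit factor in $[1/2,3/2]$ (Theorem 1). Conditioning on a null event is then an ordinary change of measure. The $N^{-1/2}$ rate follows under one moment condition on the scale (Corollary 2).
- Every elementary program that halts without ties has a local scale, even if it branches, loops or has discontinuous output (Theorem 3).
- For uniformly nondegenerate models with $m+1$ bounded derivatives, accepting or rejecting stored runs gives exact conditional draws. With only $k+1\le m$ bounded derivatives, the minimax total variation error has order $N^{-k/(m-k)}$ (Theorem 4).
- If the pathwise bound is replaced by a moment bound, however strong, nonnegative payoff-independent weights lose an unbounded factor against signed ones. We identify this factor up to constants (Theorem 5).

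The closest earlier construction is the exponential localization of Bouchard et al. (2004). It was chosen to reduce variance, but it is also nonnegative if all its derivative terms are uniformly bounded and the exponential is steep enough. Our bandwidth varies within a run and may collapse at singularities. The weight is a version of Sobolev's integral representation (Burenkov 1998) along the curves of a vector field. Variable bandwidths were used to reduce bias by Abramson (1982), and Bangaru et al. (2020) used vector fields adapted to discontinuities to obtain signed derivative estimators.

Section 2 formulates the problem, Section 3 contains the results and proofs, Section 4 gives two examples, and Section 5 concludes.

## 2 ESTIMATING A CONDITIONAL EXPECTATION

### 2.1 Problem Formulation

A run is driven by $(U,V)$, where $V$ is arbitrary and $U\in\mathbb R^d$ has conditional density $f(u\mid v)$. The output is $G=g(U,V)\in\mathbb R^m$, with $m\le d$. We seek

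$$\mathbb E[h(V)\mid G=\alpha]. \tag{1}$$

Zhou et al. (2021) treat $d=m=1$, with our $V$ collecting their $X$, $Y$ and $V$. A stored run records $(U,V)$ and derivatives of $g(\cdot,V)$ and $\ln f(\cdot\mid V)$ at $U$. The runs are independent, and $g$ cannot be evaluated at new points. All objects are assumed jointly measurable. Derivatives are taken in $u$, and we often suppress $v$.

**Assumption 1** There are an integer $k\ge1$ and open sets $\mathcal O_v\subset\mathbb R^d$ such that

(i) $U\in\mathcal O_V$ almost surely;

(ii) on $\mathcal O_v$, $f$ is positive and $C^k$, and $g$ is $C^{k+1}$;

(iii) on $\mathcal O_v$, the Jacobian $Dg$ has rank $m$.

Stationary points, discontinuities and boundaries of the support are left out of $\mathcal O_v$. They may move with $v$ and may meet the level set.

Let $\mu_y^v$ be the measure on $\{u\in\mathcal O_v:g(u,v)=y\}$ with density $f/\sqrt{\det(Dg\,Dg^\top)}$ with respect to $(d-m)$-dimensional Hausdorff measure. The coarea formula states that, for Borel $\Xi\ge0$,

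$$\int_{\mathcal O_v}\Xi f\,du=\int_{\mathbb R^m}\int\Xi\,d\mu^v_y\,dy. \tag{2}$$

Hence $p(y)=\mathbb E[\mu^V_y(\mathcal O_V)]$ is a density of $G$. When $0<p(\alpha)<\infty$,

$$\mathbb E_\alpha[\Xi]=\frac1{p(\alpha)}\,\mathbb E\Big[\int\Xi(u,V)\,\mu_\alpha^V(du)\Big]$$

is a version of the conditional expectation given $G=\alpha$. We use this version throughout, and write $\mathbb P_\alpha$ for the corresponding law.

### 2.2 Signed Weights

A weight $W$ is *unbiased* if, for every bounded measurable $h\ge0$,

$$\mathbb E[h(V)W]=\mathbb E[h(V)\,\mu^V_\alpha(\mathcal O_V)]. \tag{3}$$

When $0<p(\alpha)<\infty$, this gives $\mathbb E[W]=p(\alpha)$, and (1) equals $\mathbb E[h(V)W]/\mathbb E[W]$.

For a unit vector $e\in\mathbb R^m$, define

$$b_e=Dg^\top(Dg\,Dg^\top)^{-1}e,\qquad \partial_e=b_e\cdot\nabla,\qquad S_e=\frac{\operatorname{div}(fb_e)}{f},\qquad \mathcal D_e\phi=\partial_e\phi+S_e\phi .$$

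Moving along $b_e$ shifts the output at unit speed in direction $e$. For $d=m=1$,

$$S_1=-\frac{g''}{(g')^2}+\frac{(\ln f)'}{g'} .$$

Zhou et al. (2021) show that $\mathbf 1\{G\le\alpha\}S_1$ is unbiased if there are no stationary points and suitable boundary and integrability conditions hold. This weight is negative whenever $G\le\alpha$ and $S_1<0$.

## 3 MAIN RESULTS

Let $\sigma$ be the area of the unit sphere in $\mathbb R^m$ (so $\sigma=2$ for $m=1$), and let $\nu=\sigma/m$ be the volume of the unit ball.

### 3.1 A Nonnegative Weight

**Assumption 2** There is a known positive function $\ell(\cdot,v)\in C^k(\mathcal O_v)$, the *local scale*, such that for all $v$, all $u\in\mathcal O_v$ and all unit vectors $e$:

(i) $|\partial_e^j\ell|\le j!\,\ell^{1-j}$ and $|\partial_e^{j-1}S_e|\le(j-1)!\,\ell^{-j}$ for $j=1,\dots,k$;

(ii) the integral curve of $b_e$ starting at $u$ exists in $\mathcal O_v$ for times $|t|<\ell(u)$.

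Since $|\partial_e\ell|\le1$, condition (ii) holds if integral curves can be continued as long as $\ell$ stays bounded away from zero along them.

Set $\varepsilon=1/(6k(k+1))$, $r=\varepsilon\ell$, $\Delta=g-\alpha$ and $\phi_e=1-e^\top\Delta/r$. On $\{0<|\Delta|<r\}$, define

$$K=\frac{k|\Delta|^{k-m}}{\sigma r^k},\qquad W=\frac{|\Delta|^{k-m}}{(k-1)!\,\sigma}\,\big[(-\mathcal D_e)^k\phi_e^k\big]_{e=\Delta/|\Delta|}, \tag{4}$$

where $e$ is held fixed during differentiation. Elsewhere set $K=W=0$. For $k=m$, $K$ is the uniform kernel on the ball of radius $r$.

**Theorem 1** Under Assumptions 1 and 2, for every $\alpha\in\mathbb R^m$,

$$\tfrac12K\le W\le\tfrac32K,$$

and $W$ satisfies (3) as an identity in $[0,\infty]$.

For $k=m=1$, the weight is

$$W=\frac{\mathbf 1\{0<|\Delta|<r\}}{2r}\Big[1-\frac{\Delta}{r}\,\partial_1r-\operatorname{sgn}(\Delta)\,(r-|\Delta|)\,S_1\Big]. \tag{5}$$

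Thus the four numbers $(G,r,\partial_1r,S_1)$ stored with a run determine its weight at every level $\alpha$.

*Proof.* Fix $v$. Along an integral curve $u_t$ of $b_e$ we have $g(u_t)=g(u_0)+te$. With $J_t=\exp\int_0^tS_e(u_s)\,ds$, repeated differentiation gives

$$\frac{d^k}{dt^k}\big[J_t\,\phi(u_t)\big]=J_t\,(\mathcal D_e^k\phi)(u_t). \tag{6}$$

*Step 1: the two-sided bound.* Take $u$ with $0<|\Delta|<r(u)$. Put $e=\Delta/|\Delta|$, $r_0=r(u)$ and $\theta=|\Delta|/r_0$. Follow the curve starting at $u$, with time $t=r_0\tau$. By (4) and (6), $W/K$ is $(-1)^k$ times the Taylor coefficient of $\tau^k$ in $J\phi_e^k$, where

$$\phi_e=(1-\theta-\tau)-(\theta+\tau)(r_0/r-1).$$

Write $A\ll B$ if the Taylor coefficients of $A$ up to order $k$ are bounded in absolute value by those of $B$. Assumption 2(i) gives

$$\ln J\ll-\ln(1-\varepsilon\tau),\qquad r/r_0-1\ll\frac{\varepsilon\tau}{1-\varepsilon\tau}.$$

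With $E=(1-2\varepsilon\tau)^{-1}$, it follows that $J-1\ll E-1$ and $r_0/r-1\ll E-1$. Both $1-\theta-\tau$ and $\theta+\tau$ are $\ll1+\tau$. Expanding the product therefore gives

$$J\phi_e^k-(1-\theta-\tau)^k\ll(1+\tau)^k(E^{k+1}-1).$$

The coefficient of $\tau^k$ in $(1-\theta-\tau)^k$ is $(-1)^k$, so

$$\Big|\frac WK-1\Big|\le\sum_{j=1}^k\binom kj\binom{k+j}j(2\varepsilon)^j\le\sum_{j\ge1}\frac{(2\varepsilon k(k+1))^j}{(j!)^2}\le\sum_{j\ge1}3^{-j}=\frac12 .$$

The second inequality uses $(k+j)!/(k-j)!=\prod_{i=1}^j(k+i)(k+1-i)\le(k(k+1))^j$.

*Step 2: each curve carries unit mass.* Let $g(u_0)=\alpha$, and follow $b_e$ from $u_0$. Since $|\partial_er|\le\varepsilon$, the function $t-r(u_t)$ is strictly increasing. By Assumption 2(ii), it has a unique zero $T=T(u_0,e)$, and $T\le r(u_0)/(1-\varepsilon)<\ell(u_0)$.

The function $F(t)=J_t(1-t/r(u_t))^k$ satisfies $F(0)=1$ and $F^{(j)}(T)=0$ for $j<k$. Taylor's formula at $T$, together with (6), gives

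$$1=\int_0^T\frac{(-1)^kt^{k-1}}{(k-1)!}F^{(k)}(t)\,dt=\sigma\int_0^TW(u_t)\,J_t\,t^{m-1}\,dt. \tag{7}$$

*Step 3: change of variables.* Fix $t>0$ and $e$, and let $\varphi$ be the time-$t$ flow of $b_e$. It is a $C^1$ diffeomorphism between open subsets of $\mathcal O$, and Liouville's formula gives $(f\circ\varphi)\det D\varphi=fJ_t$. Let $\Xi$ be continuous with compact support in the range of $\varphi$, and let $\psi\in C_c(\mathbb R^m)$. Then

$$\int\Xi\,\psi(g-te)\,f\,du=\int(\Xi\circ\varphi)\,\psi(g)\,J_t\,f\,du .$$

By (2), $\int\Xi\,d\mu_{y+te}=\int(\Xi\circ\varphi)J_t\,d\mu_y$ for almost every $y$. Both sides are continuous in $y$, as one sees in local coordinates in which $g$ is a projection. So equality holds at $y=\alpha$, and it extends to Borel $\Xi\ge0$ supported in the range of $\varphi$.

Next, $\varphi$ maps $\{u_0:g(u_0)=\alpha,\ t<T(u_0,e)\}$ onto $\{u:g(u)=\alpha+te,\ t<r(u)\}$. Indeed, a point of the second set can be moved backward for time $t<\ell(u)$, and $t<r(u_t)$ is equivalent to $t<T$.

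Now use (2), polar coordinates $y=\alpha+te$, and Tonelli's theorem. For Borel $\Xi\ge0$ vanishing outside $\{0<|\Delta|<r\}$, we obtain

$$\int\Xi f\,du=\int\mu_\alpha(du_0)\int_{|e|=1}\int_0^{T}\Xi(u_t)\,J_t\,t^{m-1}\,dt\,de. \tag{8}$$

Take $\Xi=W$. By (7), $\int Wf\,du=\mu_\alpha(\mathcal O)$. Multiplying by $h(v)$ and integrating over $v$ proves (3). □

From now on, suppose that $0<p(\alpha)<\infty$. Let $\mathbb Q$ be the probability measure with density $W/p(\alpha)$ relative to the law of a run. Under $\mathbb Q$, the variable $V$ has exactly its conditional law given $G=\alpha$. More precisely, (7) and (8) show that under $\mathbb Q$ we may write $U=u_t$, where:

- $(u_0,V)$ has law $\mathbb P_\alpha$;
- $e$ is independent and uniform on the sphere;
- given these, $t$ has density $\sigma W(u_t)J_tt^{m-1}$ on $(0,T)$.

Define $\hat h_N=\sum_iW_ih(V_i)/\sum_iW_i$, using equal weights if the denominator vanishes. By the strong law, $\hat h_N\to\mathbb E_\alpha h$ almost surely for bounded $h$.

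**Corollary 2** Let Assumptions 1 and 2 hold with $k=m$. Then $W$ has finite variance if and only if $\mathbb E_\alpha[\ell^{-m}]<\infty$. For $|h|\le1$ and $0<\gamma\le1$,

$$\mathbb E\,|\hat h_N-\mathbb E_\alpha h|^{1+\gamma}\le12^{1+\gamma}\,\mathbb E_\alpha\Big[\Big(\frac{2}{Np(\alpha)\,\nu r^m}\Big)^{\gamma}\Big].$$

*Proof.* For $t<T$, we have $|r(u_t)-r(u_0)|\le\varepsilon t\le\varepsilon r(u_t)$. Since $m\varepsilon\le1/12$, Theorem 1 gives

$$\tfrac13\le\nu\,r(u_0)^m\,W(u_t)\le2. \tag{9}$$

The first claim follows because $\mathbb E[W^2]=p(\alpha)\mathbb E_{\mathbb Q}[W]$.

For the second, we use the standard decomposition of a self-normalized estimator (Agapiou et al. 2017). Consider any nonnegative weight with mean $\bar p>0$. Put $\bar h=\mathbb E[Wh]/\bar p$, and let $\langle\cdot\rangle$ denote a sample average. Then

$$\hat h_N-\bar h=\langle W(h-\bar h)/\bar p\rangle+(\hat h_N-\bar h)\langle1-W/\bar p\rangle .$$

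For centered i.i.d. variables and $1\le s\le2$, $\mathbb E|\langle\xi\rangle|^s\le2N^{1-s}\mathbb E|\xi|^s$ (von Bahr and Esseen 1965). Since $|h-\bar h|\le2$ and $|\hat h_N-\bar h|\le2$, we get

$$\|\hat h_N-\bar h\|_{1+\gamma}\le12\,N^{-\gamma/(1+\gamma)}\,\|W/\bar p\|_{1+\gamma}. \tag{10}$$

For the weight (4), $\mathbb E[(W/p(\alpha))^{1+\gamma}]=\mathbb E_{\mathbb Q}[(W/p(\alpha))^\gamma]$, and (9) completes the proof. □

### 3.2 Simulation Programs

We now show that a program can supply its own local scale. An *elementary program* reads $u$ and executes instructions of two kinds:

- Create a real variable. It may be a constant (any measurable function of $v$), or a sum, product, reciprocal, exponential, logarithm, sine or cosine of earlier variables.
- Test the sign of an earlier variable.

The next instruction is determined by $v$ and the previous test outcomes. On halting, the program returns $g$ and $\ln f$, or reports that $f=0$. Loops, maxima, event lists and bounded supports are thus allowed.

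**Assumption 3** Almost surely, the program halts, all its operations are defined, no tested variable is zero, and $Dg(U,V)$ has rank $m$.

For a run, let $x$ be the vector containing $u$, all created variables, the reciprocals of the arguments of logarithms, both the sine and cosine of each trigonometric argument, and $1/\det(Dg\,Dg^\top)$. Let $z$ contain the reciprocals of the tested variables.

**Theorem 3** Under Assumption 3, for every $k\ge1$, Assumptions 1 and 2 hold with

$$\ell=\kappa\,(1+|x|^2)^{-n/2}(1+|z|^2)^{-1/2}. \tag{11}$$

Here $\kappa>0$ and the integer $n\ge1$ can be computed from $k$ and the list of executed instructions. Hence (4) is a nonnegative unbiased weight at every $\alpha$.

Suppose in addition that $k=m$, $0<p(\alpha)<\infty$, $|h|\le1$, runs have bounded length, and $|x|$ has all moments under $\mathbb P_\alpha$.

(i) If there are no tests, the root mean square error of $\hat h_N$ is $O(N^{-1/2})$.

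(ii) If $m=1$ and every tested variable $\xi$ satisfies $\mathbb P_\alpha(|\xi|\le s)=O(s)$ as $s\to0$, the mean absolute error is $O(N^{-1/2+\delta})$ for every $\delta>0$.

*Proof.* Fix $v$. Consider the inputs that produce a given finite sequence of strict test outcomes, with all operations defined, $f>0$, and $Dg$ of rank $m$. They form an open set, which we call a cell. Let $\mathcal O_v$ be the union of the cells. Assumption 1 then holds.

On a cell, every partial derivative of every entry of $x$ is a polynomial in $x$. This follows by induction over the instructions, using the chain rule; the determinant is then a polynomial in the earlier entries, which handles its reciprocal. Thus $x$ is a Noetherian chain in the sense of Gabrielov and Khovanskii (1998). The polynomials depend only on the instruction list, since the constants are themselves entries of $x$.

It follows that $b_e$, $S_e$ and the entries of $\partial_ex$ are polynomials in $x$ that are linear in $e$. Let $n\ge1$ bound their degrees. Each entry $z_i=1/\xi_i$ satisfies $\partial_ez_i=-z_i^2\,\partial_e\xi_i$. So applying $\partial_e$ to a polynomial in $(x,z)$ raises its degree in $x$ by at most $n$, and its degree in $z$ by at most one.

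Put $R=1+|x|^2$, $Z=1+|z|^2$ and $\Lambda=R^{n/2}Z^{1/2}$. Counting degrees gives, for $1\le j\le k$,

$$|\partial_e^jR|\le CR\Lambda^j,\qquad|\partial_e^jZ|\le CZ\Lambda^j,\qquad|\partial_e^{j-1}S_e|\le C\Lambda^j,$$

where $C$ is obtained by summing absolute values of coefficients. The chain rule then gives $|\partial_e^j\Lambda^{-1}|\le C'\Lambda^{j-1}$. With $\kappa=1/\max(1,C,C')$, the function $\ell=\kappa/\Lambda$ satisfies Assumption 2(i).

Suppose that $\ell$ stays bounded away from zero along an integral curve on a bounded time interval. Then $x$, $z$ and $b_e$ are bounded there, so the curve has a limit point. Divisors, arguments of logarithms, tested variables and the determinant all stay bounded away from zero. Going through the instructions in order shows that the limit lies in the same cell. The curve can therefore be continued, which proves Assumption 2(ii).

If runs have bounded length, only finitely many instruction lists occur, so $n$ and $1/\kappa$ are bounded. In case (i), $\mathbb E_\alpha[\ell^{-m}]<\infty$. In case (ii), $Z^{1/2}$ has all moments of order less than one, so Hölder's inequality gives $\mathbb E_\alpha[\ell^{-\gamma}]<\infty$ for every $\gamma<1$. Corollary 2 gives both rates. □

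The derivatives needed in (4) can be recorded during the run, before $\alpha$ is known. The generic scale (11) is very conservative, and Section 4 gives better choices for particular models.

### 3.3 Sampling from the Conditional Distribution

Nonnegative weights allow a stored run to be selected as a conditional scenario. We use the Poisson selection rule of Maddison (2016) and Li and El Gamal (2018), with the index bound of Li and Anantharam (2021). Let $T_1<T_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Select the run $i\le N$ that minimizes $T_i/W_i$, breaking ties arbitrarily.

Let $\mathcal C_k(\Gamma)$ be the class of models satisfying Assumption 1 with $\mathcal O_v=\mathbb R^d$ and the following bounds:

- the derivatives of $g$ of orders $1,\dots,k+1$, and of $\ln f$ of orders $1,\dots,k$, are bounded by $\Gamma$;
- $Dg\,Dg^\top\succeq\Gamma^{-2}I$ and $p(\alpha)\ge1/\Gamma$.

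On this class, $b_e$ and the derivatives in Assumption 2(i) are uniformly bounded. Hence a constant $\ell=\ell(\Gamma,d,m,k)$ is a local scale.

**Theorem 4**

(i) Under Assumptions 1 and 2, with $0<p(\alpha)<\infty$, the total variation distance between the law of the selected $V_i$ and the conditional law of $V$ is at most

$$\mathbb E_{\mathbb Q}\Big[\Big(\frac W{W+p(\alpha)}\Big)^N\Big],$$

which tends to zero.

(ii) On $\mathcal C_k(\Gamma)$ with $k\ge m$, use the weight of order $m$ and accept each run independently with probability $\frac23\nu r^mW$. The accepted values of $V$ are independent exact draws from the conditional law. Each takes at most $3\Gamma/(2\nu r^m)$ runs on average.

(iii) Let $1\le k<m$, and let $\Gamma$ be sufficiently large. Over $\mathcal C_k(\Gamma)$, the minimax total variation error of a draw produced from $N$ stored runs has order $N^{-k/(m-k)}$. Any procedure that is exact on the whole class reads an infinite expected number of runs on some model.

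The lower bounds here and in Section 3.4 use one family of maps. Let $U$ have independent standard logistic coordinates, and write $u'=(u_1,\dots,u_m)$. Choose a smooth $\chi:\mathbb R^m\to\mathbb R^m$, supported in the unit ball, with $\|D\chi\|\le1/2$ and $\chi(w)=w/4$ near zero. For example, take $\chi(w)=w\zeta(|w|)/4$ with a cutoff $\zeta$ satisfying $0\le\zeta\le1$ and $|s\zeta'(s)|\le1$. For $0<\eta\le1$ and $0\le a\le1$, set

$$g_{\eta,a}(u)=\alpha+u'+a\eta\,\chi(u'/\eta). \tag{12}$$

This is a diffeomorphism in $u'$, and the density of $g_{\eta,a}(U)$ at $\alpha$ is $4^{-m}(1+a/4)^{-m}$. Outside the *window* $\{|u'|\le\eta\}$, it agrees with $g_0(u)=\alpha+u'$, together with all its derivatives. The window has probability at most $\eta^m$.

*Proof of Theorem 4.* (i) Extend the library to an infinite sequence. The points $(T_i/W_i,\text{run}_i)$ with $W_i>0$ form a Poisson process with intensity $p(\alpha)\,ds\times\mathbb Q$. Hence the overall minimum $s^*$ is exponential with rate $p(\alpha)$, and the winning run is independent of $s^*$ and has law $\mathbb Q$.

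Given the winner, with weight $W^*$, the other arrivals form the original Poisson process restricted to $T_i/W_i>s^*$. The number arriving before the winner is therefore dominated by a Poisson variable with mean $s^*W^*$. Averaging over $s^*$, this number is at least $N$ with probability at most $(W^*/(W^*+p(\alpha)))^N$. Otherwise the rule selects the overall winner. The bound tends to zero by dominated convergence.

(ii) Theorem 1 shows that $\frac23\nu r^mW\in[0,1]$. Accepted runs have law $\mathbb Q$, and the acceptance probability is $\frac23\nu r^mp(\alpha)$.

(iii) For the upper bound, $r$ is constant and $J_t\le\exp(\varepsilon)$ for $t<r$. Under $\mathbb Q$, the variable $t=|\Delta|$ therefore has density at most $2kt^{k-1}/r^k$. Since $W\le Ct^{k-m}$, we have $\mathbb Q(W>w)\le Cw^{-k/(m-k)}$. Moreover,

$$\Big(\frac W{W+p(\alpha)}\Big)^N\le\exp(-N/2)+\exp\Big(-\frac{Np(\alpha)}{2W}\Big).$$

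The $\mathbb Q$-expectation of the last term is

$$\int_0^\infty\exp(-s)\,\mathbb Q\big(W>Np(\alpha)/(2s)\big)\,ds=O(N^{-k/(m-k)}).$$

Part (i) gives the upper bound.

For the lower bound, let $V$ be a fair coin independent of $U$. In the first model, both values of $V$ use $g_0$. In the second, $V=1$ uses $g_{\eta,a}$ with $a=\eta^k$. Both belong to $\mathcal C_k(\Gamma)$ for a sufficiently large $\Gamma$ not depending on $\eta$. The conditional probability of $V=1$ is $1/2$ in the first model, and at most $1/(2+a/4)\le1/2-\eta^k/18$ in the second.

Run any procedure on both models with the same inputs and randomization. Let $\mathcal T$ be the number of runs it reads in the first model. The outputs agree unless one of those runs falls in the window. By Wald's identity, this has probability at most $\eta^m\mathbb E[\mathcal T]$. Hence the two total variation errors sum to at least

$$\eta^k/18-\eta^m\,\mathbb E[\mathcal T].$$

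If $\mathcal T\le N$, take $\eta=(36N)^{-1/(m-k)}$. If the procedure is exact, let $\eta\to0$ to obtain $\mathbb E[\mathcal T]=\infty$. □

### 3.4 The Price of Positivity

Signed weights are usually justified by moment bounds rather than pathwise bounds. We now find what nonnegative weights can achieve with only that information. Take $k=m$, and define

$$H=\max_{|e|=1}\ \max_{1\le j\le m}\Big(\frac{|\partial_e^{j-1}S_e|}{(j-1)!}\Big)^{1/j}.$$

For $d=m=1$, this is $|S_1|$. Let $\Psi\ge0$ be continuous on $[0,\infty)$, with $\Psi(1)=1$ and $\Psi(s)/s^{2m}$ nondecreasing. Let $\mathcal F_\Psi(\Gamma)$ contain the models satisfying Assumption 1 with $\mathcal O_v=\mathbb R^d$, for which all integral curves exist for all times and

$$\mathbb E[\Psi(H)]\le\Gamma,\qquad p(\alpha)\ge1/\Gamma .$$

A *weighting scheme* computes $(\omega_1,\dots,\omega_N)$ from the stored runs, without reference to $h$. It may use all runs jointly, derivatives of any order, and extra randomization. Its risk is the supremum, over $\mathcal F_\Psi(\Gamma)$ and $|h|\le1$, of the root mean square error of $\sum_i\omega_ih(V_i)$. Let $\mathcal R_N$ be the minimax risk for real weights, and $\mathcal R_N^+$ the minimax risk for probability vectors.

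Define $L_N\ge1$ as the unique solution of $\Psi(L_N)^2=NL_N^m$. Note that $L_N\to\infty$.

**Theorem 5** For sufficiently large $\Gamma$, there are constants $0<c<C$, depending on $d,m,\Psi,\Gamma$, such that for all large $N$,

$$\mathcal R_N\le\frac C{\sqrt N},\qquad c\sqrt{\frac{L_N^m}N}\le\mathcal R_N^+\le C\sqrt{\frac{L_N^m}N}.$$

Moreover, no nonnegative function of a single stored run is unbiased on all of $\mathcal F_\Psi(\Gamma)$.

For $\Psi(s)=s^q$ with $q\ge2m$, the rate of $\mathcal R_N^+$ is $N^{-(q-m)/(2q-m)}$. In particular, with a scalar input and output and only a bound on the Fisher information $\mathbb E[S_1^2]$, it is $N^{-1/3}$. For the Gaussian-tail choice $\Psi(s)=s^{2m}\exp(s^2-1)$, it is $N^{-1/2}(\ln N)^{m/4}$.

*Proof. Upper bounds.* Let $W_r$ be the weight (4) with a constant bandwidth $r$; it may now be negative. Along the curve through a given point, as series in $t$, $J_t\ll(1-Ht)^{-1}$ and $\phi_e\ll1+t/r$. By (6),

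$$|W_r|\le\nu^{-1}(1/r+H)^m\,\mathbf 1\{|\Delta|<r\}. \tag{13}$$

Since $\mathbb E[H^{2m}]\le1+\Gamma$, this weight is square integrable. Equations (7) and (8) hold with $T=r$, and their proofs did not use the sign of $W$. Applying (8) to the positive and negative parts shows that $W_r$ is unbiased at every level. Taking $r=1$ also shows that $\sup_yp(y)\le C$.

For the signed scheme, use $r=1$ and divide each weight by $N\max(\langle W_r\rangle,1/\Gamma)$. Its error is at most

$$\Gamma\big(|\langle W_rh\rangle-p(\alpha)\mathbb E_\alpha h|+|\langle W_r\rangle-p(\alpha)|\big),$$

which proves the bound on $\mathcal R_N$.

For the nonnegative scheme, put $L=L_N$ and $r=\varepsilon/L$, and normalize the positive parts $W_r^+$. Step 1 of Theorem 1 is a pointwise argument, so $W_r\ge0$ wherever $H\le L$. By (13) and the bound on $p$,

$$\mathbb E[W_r^-]\le C\,\mathbb E[H^m\mathbf 1\{H>L\}]\le\frac{CL^m}{\Psi(L)},\qquad\mathbb E[W_r^2]\le CL^m .$$

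We have $\mathbb E[W_r^+]\ge1/\Gamma$ and $\mathbb E[W_r(h-\mathbb E_\alpha h)]=0$. Hence $\mathbb E[W_r^+h]/\mathbb E[W_r^+]$ differs from $\mathbb E_\alpha h$ by at most $2\Gamma\,\mathbb E[W_r^-]$. By (10) with $\gamma=1$, the sampling error is at most $C\sqrt{L^m/N}$. Since $L^m/\Psi(L)=\sqrt{L^m/N}$, the upper bound follows.

*Lower bound.* We show that a scheme either overweights runs whose conditional density has a dip at $\alpha$, or concentrates on too few runs.

For the map $g_{\eta,1}$ in (12), each derivative costs a factor $1/\eta$. Thus $H\le C_0/\eta$ in the window and $H\le C_0$ outside it, for a constant $C_0\ge1$. Put

$$L=L_N,\qquad\eta=C_0/L,\qquad\delta=\frac{L^m}{C_0^m\,\Psi(L)}=C_0^{-m}\sqrt{L^m/N}.$$

Both $\eta$ and $\delta$ tend to zero as $N\to\infty$.

Let $V$ be uniform on $\{1,\dots,M\}$ and independent of $U$. Given a set $A$ of $\lfloor\delta M\rfloor$ labels, use $g_{\eta,1}$ for $v\in A$ and $g_0$ otherwise. Then

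$$\mathbb E[\Psi(H)]\le\Psi(C_0)+\delta\eta^m\Psi(L)=\Psi(C_0)+1,\qquad p(\alpha)\ge5^{-m}.$$

All these models therefore belong to the class when $\Gamma$ is large. Labels in $A$ have at most $4/5$ of the usual density at $\alpha$, so $\mathbb P_\alpha(V\in A)\le0.85\,\delta$ for large $N$.

Choose $A$ uniformly at random. Below, $N$ is fixed and $o(1)$ refers to $M\to\infty$. For a nonnegative scheme, let $\Omega$ be the total weight given to runs outside the window.

*Case 1: $\mathbb E[\Omega]\ge0.9$.* Condition on all $(U_i,V_i)$, on the scheme's randomization, and on whether the labels of the runs inside the window belong to $A$. This determines the weights. With probability at least $1-N^2/M$, the labels are distinct. In that event, each run outside the window has its label in $A$ with conditional probability at least $(|A|-N)/M$. Since the weights inside the window are nonnegative,

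$$\mathbb E\sum_i\omega_i\mathbf 1_A(V_i)\ge0.9\,\delta-o(1).$$

For some $A$, the payoff $h=\mathbf 1_A$ thus has bias at least $0.05\,\delta-o(1)$.

*Case 2: $\mathbb E[\Omega]<0.9$.* The expected number of runs in the window is at most $N\eta^m$. By the Cauchy–Schwarz inequality,

$$0.1\le\mathbb E[1-\Omega]\le(N\eta^m)^{1/2}\Big(\mathbb E\sum_i\omega_i^2\Big)^{1/2}.$$

Let the values $h(v)$ be independent random signs, independent of everything else. The estimate has mean square at least $\mathbb E\sum_i\omega_i^2$, while the target $\mathbb E_\alpha h$ has mean square $O(1/M)$. For some $A$ and $h$, the root mean square error is therefore at least $0.1(N\eta^m)^{-1/2}-o(1)$.

Both bounds have order $\sqrt{L^m/N}$. Letting $M\to\infty$ proves the lower bound.

*No exact weight.* Suppose a nonnegative function of one run were unbiased on the class. Let $w_0(u)$ be its value on a run with $V=1$ and map $g_0$. Take $V\in\{0,1\}$, let $V=0$ use $g_0$, and apply (3) with $h=\mathbf 1\{V=1\}$. If $V=1$ also uses $g_0$, we obtain $\int w_0f\,du=4^{-m}$.

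Now let $V=1$ use $g_{\eta,1}$, with $\mathbb P(V=1)>0$ small enough that the model belongs to the class. Nonnegativity gives $\int_{|u'|>\eta}w_0f\,du\le5^{-m}$. Letting $\eta\to0$ yields a contradiction. □

## 4 EXAMPLES

Both examples have $d=m=k=1$ and use (5) with $r=\ell/12$.

### 4.1 Example 1: Financial Option

Consider the jump-diffusion example of Zhou et al. (2021), with observation time $t$, maturity $t_1>t$ and volatility $\beta$. Let $U$ and $X$ be the Brownian parts of the log price at these times. Let $V$ contain $X$ and the jumps. The payoff is a function of $V$, and $G$ is $U$ plus a function of $V$.

Given $V$, the input $U$ is normal with mean $tX/t_1$ and variance $s^2=\beta^2t(t_1-t)/t_1$. With $\zeta=(U-tX/t_1)/s$, we have $S_1=-\zeta/s$, which is unbounded. Nevertheless,

$$\ell=\frac s{\sqrt{1+\zeta^2}}$$

is a local scale, since $\ell|S_1|\le1$, $|\partial_1\ell|=|\zeta|(1+\zeta^2)^{-3/2}\le1$, and all curves exist for all times. By (9) and the inequality $\exp(-\zeta^2/2)\sqrt{1+\zeta^2}\le1$,

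$$\mathbb E[W^2]\le12\,p(\alpha)\,\mathbb E_\alpha[1/\ell]\le\frac{12}{\sqrt{2\pi}\,s^2}.$$

The estimator has the $N^{-1/2}$ rate for every bounded payoff. As a function of the strike, the estimated put price is automatically nonnegative, increasing and convex.

### 4.2 Example 2: Moving Stationary Points

Suppose that $g(\cdot,v)\in C^2(\mathbb R)$, that $f(\cdot\mid v)$ is positive and $C^1$, and that $g'(U,V)\ne0$ almost surely. Assume a known bound $\Gamma=\Gamma(v)>0$ on $|g''|$ and $|(\ln f)'|$. On $\mathcal O_v=\{g'\ne0\}$, take

$$\ell=\frac{(g')^2}{2\Gamma\sqrt{1+(g')^2}} .$$

Then

$$\ell|S_1|\le\frac{1+|g'|}{2\sqrt{1+(g')^2}}\le1,\qquad|\partial_1\ell|=\frac{|g''|}{2\Gamma}\,\frac{2+(g')^2}{(1+(g')^2)^{3/2}}\le1 .$$

While $\ell$ is bounded away from zero, so is $|g'|$, and the curve can be continued. Assumption 2 therefore holds.

The weight (5) is thus nonnegative and unbiased however the stationary points and roots depend on $V$, and none of them has to be located. Under these derivative bounds, this settles the case left open by Zhou et al. (2021). When $0<p(\alpha)<\infty$, the variance is finite exactly when $\mathbb E_\alpha[1/\ell]<\infty$.

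## 5 CONCLUSION

Given a local scale and an almost surely full-rank Jacobian, the GLR representation can be made a change of probability measure. Elementary programs that halt without ties always have such a scale. Stored runs can then be resampled, and each run gives a nonnegative unbiased estimate of the likelihood. The two minimax results mark the limits. Exact sampling at finite expected cost over uniformly nondegenerate models needs bounds on $m+1$ derivatives, and moment bounds cannot replace pathwise bounds without a loss in rate.

The results are theoretical, and we have not tested the weights numerically. The variance can be infinite near stationary points or branch boundaries, and the constants deteriorate quickly with $m$. The main practical question is how to compute local scales much larger than (11) automatically.
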